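# A quadratic jump in the trace reconstruction problem for spider graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound, valid for all algorithms, for trace reconstruction of spiders with $n$ nodes and legs of length $d$, at a fixed deletion probability $q$. Let $T$ be the number of traces needed for one string of length $d$, and let $\lambda=nq^d/d$ be the expected number of legs missing from a trace. As $d\to\infty$, we show that $T^{1-o(1)}\min\{\exp(c\lambda^{1/3}),T\}$ traces are necessary. Thus the cube root in the upper bound of Sun and Yue is forced on every algorithm until the cost reaches $T^{2-o(1)}$. Since $T^{1+o(1)}$ traces suffice when $\lambda=o(\log T)$, the cost jumps from $T^{1+o(1)}$ to at least $T^{2-o(1)}$ within a window of $O(\log\log\log n)$ leg lengths just below $\log_{1/q}(n/\log n)$. For spiders with two known kinds of legs and $\lambda\le T^{o(1)}$, we match the lower bound up to the constant $c$ and a factor $T^{o(1)}$.

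**Keywords:** Trace reconstruction, Lower bounds, Littlewood polynomials

## 1 Introduction

In *string trace reconstruction* [4], an unknown binary string is observed through independent *traces*, each formed by deleting every bit independently with probability $q$. Write $T(d)$ for the least number of traces from which every string of length $d$ can be recovered with probability at least $2/3$. For fixed $q$, De, O'Donnell, and Servedio [10] and Nazarov and Peres [12] proved that $T(d)\le\exp(O(d^{1/3}))$, and Chase [8] lowered the exponent to $\tilde O(d^{1/5})$. Two recent preprints show that, for all large $d$,
$$d^{\,c\log\log d}\le T(d)\le \exp\big((\log d)^{C}\big).\tag{1}$$
The lower bound is due to OpenAI [13, Theorem 1.1] and the upper bound to Burudgunte, Valiant, and Wang [7, Theorem 43].

Davies, Rácz, and Rashtchian [9] extended the problem to trees, and in particular to *$(n,d)$-spiders*, in which $n/d$ ordered legs of $d$ labeled nodes hang from a root. Let $S(n,d)$ be the least number of traces from which every such spider can be recovered with probability at least $2/3$. A leg vanishes from a trace with probability $q^d$, so the expected number of missing legs is
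$$\lambda=\frac{nq^d}{d}.$$

For $d\ge\log_{1/q}n$, legs rarely vanish, and the problem reduces to the string problem [9, Proposition 8]. For $d\le\log_{1/q}n$ and $q<0.7$, Davies et al. gave the bound $\exp(O(d(nq^d)^{1/3}))$. They asked whether a jump is necessary as $d$ crosses $\log_{1/q}n$. Sun and Yue [16] then obtained $\exp(O(\lambda^{1/3}(\log n)^{2/3}))$ for $d\le\log_{1/q}n$ and every fixed $q$.

These upper bounds leave open whether the loss of a few legs really makes a spider harder than its hardest leg. To our knowledge, the only lower bounds available were those inherited from strings, and near the threshold they give nothing beyond $T(d)^{1+o(1)}$. We show that the spider is harder.

**Theorem 1.1.** *Fix $q\in(0,1)$ and write $T=T(d)$. There is an absolute constant $c>0$ such that, as $d\to\infty$ and uniformly over multiples $n$ of $d$,*
$$T^{1-o(1)}\min\big\{\exp(c\lambda^{1/3}),\,T\big\}\;\le\; S(n,d)\;\le\; T^{1+o(1)}e^{3\lambda}.$$

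The upper bound is elementary, and our contribution is the lower bound. It shows that an overhead of $\exp(\Omega(\lambda^{1/3}))$ is unavoidable for $\lambda$ up to order $\log^3T$, at which point the cost has been squared. For the question of Davies et al., this means that the exponent of $T$ does not change at $d=\log_{1/q}n$, but it does jump slightly further down.

**Corollary 1.2.** *Fix $q\in(0,1)$ and put $d_0=\log_{1/q}(n/\log n)$. There is a constant $C$, depending on $q$, such that the following hold as $n,d\to\infty$ with $d\mid n$.*

1. *If $d\ge d_0-\log_{1/q}\log\log n$, then $S(n,d)=T(d)^{1+o(1)}$.*
2. *If $d\le d_0-C\log\log\log n$, then $S(n,d)\ge T(d)^{2-o(1)}$.*

The second statement is of interest near the threshold. Once $\lambda$ exceeds $T^2$, the usual example of a single displaced symbol gives a larger bound, of order $\lambda$.

Our hard spiders use only two kinds of legs, and for such spiders the analysis is sharp. Given distinct $u,v\in\{0,1\}^d$, let $S_{u,v}(n,d)$ be the number of traces needed when every leg is known to be $u$ or $v$. Let $h$ be the squared Hellinger distance between the traces of $u$ and $v$, each conditioned to be nonempty.

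**Theorem 1.3.**

(a) *There is an absolute constant $c>0$ such that, whenever $q^d\le1/2$,*
$$S_{u,v}(n,d)\ge\frac ch\min\Big\{\exp(c\lambda^{1/3}),\ \frac1{h\log^6(e/h)}\Big\}.$$

(b) *For fixed $q$ there are $c',C>0$ such that, if $d$ is sufficiently large and $\lambda\le e^{c'd}$, then*
$$S_{u,v}(n,d)\le\frac{(\lambda+d)^C}{h}\min\Big\{\exp(C\lambda^{1/3}),\ \frac1h\Big\}.$$

Theorem 1.3 does not depend on the preprints [7, 13]. We use (1) only to deduce the statements phrased in terms of $T$.

Several ideas in the proofs come from earlier work. Littlewood polynomials that are small near $1$ are due to Borwein, Erdélyi, and Kós [6], and were used against mean-based algorithms in [10, 12]. In multireference alignment, a signal is observed under a random cyclic shift and heavy noise, and the first moment that distinguishes two signals governs the sample complexity [2, 3]. An inverse-square law for aperiodic shifts appears in [1]. Those results treat Gaussian or bit-flip noise, whereas our noise is an unknown pair of trace laws, neither of which dominates the other. The closest construction for the deletion channel is the amplification step of [13], which hides a signed pattern of hard words behind a random offset inside a much longer word. Here the vanished legs supply the offset, so $d$ does not change, and the argument applies to any pair of legs.

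## 2 Preliminaries

### 2.1 Spiders and their traces

Put $m=n/d$ and $\delta=q^d$, so that $\lambda=m\delta$. We assume throughout that $\delta\le1/2$, and we number the legs $0,\dots,m-1$ from left to right. Logarithms are natural unless a base is shown.

For $u\in\{0,1\}^d$, let $\mu_u$ be the law of a trace of $u$ conditioned to be nonempty. A trace of a spider can be generated in two steps. First, every leg vanishes independently with probability $\delta$. Second, every surviving leg $u$ is replaced by an independent sample from $\mu_u$. The observer sees these samples in order. Our traces are unpadded, as in [9]. The padded traces of [16] are functions of them, so the lower bounds apply there too.

When $u$ and $v$ are fixed, we encode a spider by a *pattern* $x\in\{0,1\}^m$, with $0$ for $u$ and $1$ for $v$. We then write $\mu_0=\mu_u$, $\mu_1=\mu_v$, and $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$. Traces of additional known legs can be simulated, so $S_{u,v}$ is nondecreasing in $m$.

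The number $N$ of vanished legs is binomial with mean $\lambda$. By the Chernoff bound, $\mathbb P[N\ge t]\le2^{-t}$ for $t\ge6\lambda$.

### 2.2 Hellinger distance

For laws $P,Q$ on a finite set, let $H^2(P,Q)=1-\sum\sqrt{PQ}$. Recall that $H$ is a metric, that $H^2$ is jointly convex, and that $1-H^2$ is multiplicative over products. In particular $H^2$ is subadditive over products. We also use the standard inequalities
$$2H^2\le\sum\frac{(P-Q)^2}{P+Q}\le4H^2,\qquad 2H^2\le \mathrm{KL}\le\chi^2,\qquad \mathrm{TV}^2\le2H^2.\tag{2}$$

By the last of these, distinguishing $P$ from $Q$ with success probability $2/3$ takes at least $1/(18H^2)$ samples. Conversely, a sample from $P$ is at least as likely under $Q$ with probability at most $1-H^2$.

Let $h_d$ be the minimum of $H^2(\mu_u,\mu_v)$ over distinct $u,v\in\{0,1\}^d$.

**Lemma 2.1.** *We have $S_{u,v}(n,d)\ge1/(18h)$. Moreover, for a constant $C$ depending on $q$,*
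$$\frac1{18h_d}\le S(n,d)\le\frac{Cd\,e^{3\lambda}}{h_d},\qquad \frac1{18h_d}\le T(d)\le\frac{Cd}{h_d}.$$

*Proof.* Take two patterns that differ in one place. Even if the vanished legs are revealed, their trace laws satisfy $H^2\le h$. This gives the lower bounds.

A trace retains all $m$ legs with probability $(1-\delta)^m\ge e^{-2\lambda}$. Given $r$ such traces, maximum likelihood applied to each leg fails with probability at most $m2^de^{-rh_d}$. Take $r=\lceil\log(6m2^d)/h_d\rceil$. By Markov's inequality, $\lceil 6re^{2\lambda}\rceil$ traces include $r$ such traces with probability at least $5/6$. Since $\log m\le\lambda+d\log(1/q)$, the bound on $S$ follows. The case $m=1$ gives the bound on $T$. ∎

### 2.3 A generating function for positions

For patterns $x$ and $y$, define
$$\alpha_{a,b}=\sum_{i}(x_i-y_i)\,\mathbb P\big[\text{leg $i$ survives, with $a$ survivors to its left and $b$ to its right}\big].$$
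Since legs vanish independently,
$$F(w_1,w_2):=\sum_{a,b}\alpha_{a,b}w_1^aw_2^b=(1-\delta)\sum_i(x_i-y_i)\,z_1^{\,i}z_2^{\,m-1-i},\tag{3}$$
where $z_\nu=\delta+(1-\delta)w_\nu$. The substitution is the one used for the leg coordinate in [16]. We count from both ends because the observer also sees the total number of legs.

## 3 Proof of the lower bound

Constants in Sections 3.2 and 3.3, and in the proof of Theorem 1.3(a), are absolute.

### 3.1 Overview of the argument

An observed leg reveals about $h$ units of information on its type, and its original position is uncertain by about $\sqrt\lambda$. We choose two patterns whose difference is almost erased by this uncertainty. The individual legs of the two traces then have nearly the same laws.

The remaining information lies in the dependence between observed legs. Such dependence passes through the noise twice, once at each end, and so it is of order $h^2$.

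### 3.2 Littlewood polynomials

A *Littlewood polynomial* has coefficients in $\{-1,0,1\}$. For an integer $k\ge8$, put $W=24k^2$, and note that $W+1\le e^k$. The first lemma is a version of the pigeonhole construction in [6].

**Lemma 3.1.** *There is a nonzero Littlewood polynomial $D$ of degree less than $W$ such that $|D(z)|\le e^{-k}$ whenever $|z-1|\le1/(66k)$.*

*Proof.* For each of the $2^W$ polynomials $P$ of degree less than $W$ with coefficients in $\{0,1\}$, write
$$P\Big(1+\frac{\zeta}{24k}\Big)=\sum_jc_j\zeta^j.$$
The $c_j$ are nonnegative and have sum at most $We^k$. Divide $[0,We^k]$ into at most $e^{4k}$ intervals of length at most $e^{-2k}$. Since $2^W>e^{16k^2}$, two of the polynomials have $c_j$ in the same interval for every $j<4k$. Let $D$ be their difference.

If $|z-1|\le1/(66k)$, then $|\zeta|\le1/e$, and
$$|D(z)|\le2e^{-2k}+2We^{k}e^{-4k}\le4e^{-2k}\le e^{-k}.\qquad∎$$

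Put $K=2\cdot10^6$.

**Lemma 3.2.** *If $\lambda\ge Kk^3$, there are distinct patterns $x,y$, both zero outside a block $[i_0,i_0+W)$, such that*
$$\sum_{a,b}|\alpha_{a,b}|=O(\lambda^2e^{-k}).$$

*Proof.* Take $i_0=\lfloor m/2\rfloor$. Since $m\ge\lambda\ge4W$, at least $m/4$ legs lie on each side of the block. Let $x_{i_0+j}=1$ exactly when the coefficient of $z^j$ in $D$ is $1$, and let $y_{i_0+j}=1$ exactly when it is $-1$.

We bound (3) at $w_\nu=e^{\mathrm i\omega_\nu}$ with $|\omega_\nu|\le\pi$. Note that $|z_\nu|\le1$.

If both $|\omega_\nu|\le1/(200k)$, then $|z_\nu-1|\le1/(200k)$, and hence $|z_1/z_2-1|\le1/(66k)$. Therefore
$$|F|\le|z_1|^{i_0}|z_2|^{m-1-i_0}|D(z_1/z_2)|\le e^{-k}.$$

Otherwise $|\omega_\nu|>1/(200k)$ for some $\nu$, and
$$|z_\nu|^2=1-2\delta(1-\delta)(1-\cos\omega_\nu)\le\exp\Big(-\frac{\delta}{120000k^2}\Big).$$
Every nonzero term of (3) contains $z_\nu$ to a power at least $m/4$. Thus
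$$|F|\le W\exp\Big(-\frac{\lambda}{960000k^2}\Big)\le We^{-2k}\le e^{-k}.$$

So $|F|\le e^{-k}$ on the whole torus, and $|\alpha_{a,b}|\le e^{-k}$ for all $a,b$.

The pair $(a,b)$ corresponds to $N=m-1-a-b$ vanished legs, and $\alpha_{a,b}=0$ unless $i_0-N\le a<i_0+W$. There are $O(\lambda^2)$ such pairs with $N\le6\lambda$. The others contribute at most $W2^{-6\lambda}\le e^{-k}$ in total. ∎

### 3.3 Noisy legs are nearly independent

The next lemma is a form of strong data processing; compare [14]. It needs no bound on the likelihood ratio of $\mu_0$ and $\mu_1$.

**Lemma 3.3.** *Let $(\beta_1,\dots,\beta_r)$ be any random vector in $\{0,1\}^r$. Given this vector, let $Z_t\sim\mu_{\beta_t}$ independently. If $P$ is the law of $(Z_1,\dots,Z_r)$ and $\Pi$ is the product of its marginals, then $H(P,\Pi)\le2rh$.*

*Proof.* Let $P_0,P_1$ be any two laws, and put $P_\theta=(1-\theta)P_0+\theta P_1$ for $0<\theta<1$. Since $P_\theta\ge\theta(1-\theta)(P_0+P_1)$, inequality (2) gives
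$$\theta(1-\theta)\sum\frac{(P_1-P_0)^2}{P_\theta}\le4H^2(P_0,P_1).\tag{4}$$

Fix $t$ and let $\theta=\mathbb P[\beta_t=1]$. If $\theta\in\{0,1\}$, then $Z_t$ is independent of $Z_{<t}=(Z_1,\dots,Z_{t-1})$. Otherwise, let $P_0$ and $P_1$ be the laws of $Z_{<t}$ given $\beta_t=0$ and $\beta_t=1$. Both are mixtures of products of $\mu_0$ and $\mu_1$. Joint convexity and subadditivity therefore give $H^2(P_0,P_1)\le(t-1)h$.

The joint law of $(Z_{<t},Z_t)$ is
$$(1-\theta)P_0\otimes\mu_0+\theta P_1\otimes\mu_1=P_\theta\otimes\mu_\theta+\theta(1-\theta)\,(P_1-P_0)\otimes(\mu_1-\mu_0).$$
Its $\chi^2$-divergence from $P_\theta\otimes\mu_\theta$ factors as
$$\Big(\theta(1-\theta)\sum\frac{(P_1-P_0)^2}{P_\theta}\Big)\Big(\theta(1-\theta)\sum\frac{(\mu_1-\mu_0)^2}{\mu_\theta}\Big),$$
which is at most $16(t-1)h^2$ by (4). This bounds the mutual information $I(Z_{<t};Z_t)$. By the chain rule,
$$2H^2(P,\Pi)\le\mathrm{KL}(P\|\Pi)=\sum_tI(Z_{<t};Z_t)\le8r^2h^2.\qquad∎$$

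### 3.4 Completing the proof

*Proof of Theorem 1.3(a).* If $\lambda<8^3K$, the claim follows from Lemma 2.1. Otherwise let $k\ge8$ satisfy $Kk^3\le\lambda$, and take $x,y$ from Lemma 3.2. Let $P_x,P_y$ be their trace laws, and let $P_x^N,P_y^N$ be these laws conditioned on $N$.

Given $N$, the trace is a sequence $(Z_a)_{0\le a<m-N}$. Under both patterns, the coordinates outside $[i_0-N,i_0+W)$ are independent samples from $\mu_0$, independent of the rest. The remaining coordinates, at most $N+W$ in number, have the form required by Lemma 3.3. Their marginals are $\mu_{\theta_a^x}$ or $\mu_{\theta_a^y}$, where $\theta_a^x$ is the conditional probability under $x$ that survivor $a$ has type $1$.

The laws $\mu_\theta$ and $\mu_{\theta'}$ share a common part of mass $1-|\theta-\theta'|$, and the remainders are proportional to $\mu_0$ and $\mu_1$. By convexity, $H^2(\mu_\theta,\mu_{\theta'})\le|\theta-\theta'|h$. Applying Lemma 3.3 to each pattern and using the triangle inequality, we get
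$$H(P_x^N,P_y^N)\le4(N+W)h+\Big(h\sum_a|\theta_a^x-\theta_a^y|\Big)^{1/2}.$$

The trace determines $N$, whose law is the same under both patterns. Hence $H^2(P_x,P_y)=\mathbb E\,H^2(P_x^N,P_y^N)$. Also, on the event $N=j$,
$$\mathbb P[N=j]\,(\theta_a^x-\theta_a^y)=\alpha_{a,\,m-1-j-a}.$$
Squaring and averaging now gives
$$H^2(P_x,P_y)\le32h^2\,\mathbb E(N+W)^2+2h\sum_{a,b}|\alpha_{a,b}|=O\big(\lambda^2h\,(h+e^{-k})\big).$$

By monotonicity we may reduce the number of legs to $\lceil Kk^3/\delta\rceil$, which replaces $\lambda$ by a number in $[Kk^3,Kk^3+1]$. Thus, for every integer $k$ with $8\le k\le(\lambda/K)^{1/3}$,
$$S_{u,v}(n,d)\ge\frac{c}{k^6h}\min\Big\{\frac1h,\ e^k\Big\}.$$
The choice $k=\min\{\lfloor(\lambda/K)^{1/3}\rfloor,\ 8+\lceil\log(1/h)\rceil\}$ proves the claim. ∎

*Proof of Theorem 1.1.* By (1), $d=T^{o(1)}$, so Lemma 2.1 gives $1/h_d=T^{1+o(1)}$. The upper bound follows from Lemma 2.1. For the lower bound, apply Theorem 1.3(a) to a pair $u,v$ attaining $h_d$. ∎

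*Proof of Corollary 1.2.* In the first case, $d=\Omega(\log n)$ and $\lambda=O(\log\log n)$. By the lower bound in (1), $\lambda=o(\log T)$.

In the second case, $d=O(\log n)$ and $\lambda=\Omega((\log\log n)^{C\log(1/q)})$. By the upper bound in (1), $\exp(c\lambda^{1/3})\ge T$ once $C$ is large enough. Theorem 1.1 gives both statements. ∎

**Remark 3.4.** The jump is visible with $n$ held fixed. Put $d'=d+\lceil4\log_{1/q}d\rceil$. Since $T$ is nondecreasing and $\log T(d)=O(d^{1/3})$, we have $T(d')\le2T(d)$ for infinitely many $d$. For such $d$, choose a multiple $n$ of $dd'$ with $d^2\le nq^d/d\le2d^2$. Then $nq^{d'}/d'\le1$, and Theorem 1.1 gives
$$S(n,d)\ge S(n,d')^{2-o(1)}.$$
So shortening the legs by $O(\log\log n)$ nodes can square the number of traces.

**Remark 3.5.** For mean-based algorithms the cube root persists for all large $\lambda$, just as it does for strings [10, 12]. Take $u=0^d$, $v=1^d$, and $k=\lfloor(\lambda/K)^{1/3}\rfloor$ in Lemma 3.2. At any node of leg $a$, the expected labels of the two padded traces differ by at most
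$$\sum_b|\alpha_{a,b}|=O(e^{-c\lambda^{1/3}}).$$
An algorithm given only these means, up to an arbitrary additive error, therefore needs accuracy $e^{-\Omega(\lambda^{1/3})}$. For this method, the exponent in [16] can be improved by at most its factor $(\log n)^{2/3}$.

## 4 A matching algorithm for two kinds of legs

We now prove Theorem 1.3(b). Fix $q$, assume that $d$ is large, and put
$$R=\lceil6\lambda\rceil+d,\qquad \ell=\lceil5R^4/h\rceil,\qquad \rho=e^{-1/R}.$$
Lemma 2.1 and [10, 12] give $\log(1/h)=O(d^{1/3})$.

### 4.1 Overview of the algorithm

We recover the legs from left to right, treating each step as a problem with a random shift, as Peres and Zhai [15] do for random strings. Suppose that legs $0,\dots,i-1$ are known. Extend the pattern by zeros in both directions, and extend each trace by simulated samples from $\mu_0$.

Let $s$ be the number of vanished legs with index below $i-\ell$. Suppose that $s\le R$ and that no leg in $[i-\ell,i+\ell+R]$ vanishes. Then, for $|t|\le\ell$, leg $i+t$ of the trace comes from leg $i+t+s$ of the spider.

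After renumbering so that $i=0$, each trace therefore simulates the following *shift model*, with total variation error at most $(2\ell+R+1)\delta+2^{-R}$.

> A hidden shift $s$ is drawn from a known law $\pi$, namely a $\mathrm{Bin}(m',\delta)$ law with $m'\le m$, conditioned on $s\le R$. We observe independent samples $Z_t\sim\mu_{x_{t+s}}$ for $|t|\le\ell$. We know $x_t$ for $t<0$ and must find $x_0$.

To estimate types, let $g=(\mu_1-\mu_0)/(\mu_1+\mu_0)$ and $\gamma=\sum(\mu_1-\mu_0)^2/(\mu_1+\mu_0)$. By (2), $\gamma\ge2h$, and directly
$$\mathbb E_{\mu_1}g-\mathbb E_{\mu_0}g=\gamma=\mathbb E_{\mu_0}g^2+\mathbb E_{\mu_1}g^2.$$
Thus $f=(g-\mathbb E_{\mu_0}g)/\gamma$ has mean $0$ under $\mu_0$ and mean $1$ under $\mu_1$. Both $f$ and $1-f$ have second moment at most $2/h$ under either law.

First moments of $f$ will give the first term in the minimum of Theorem 1.3(b). Second moments, taken after a partial alignment, will give the second term.

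### 4.2 Separation by first and second moments

We use a result of Borwein and Erdélyi [5, Corollary 3.2]. There is an absolute constant $C$ such that, for $L\ge1$, every polynomial $\sum a_jz^j$ with $|a_0|=1$ and all $|a_j|\le1$ has modulus at least $e^{-CL}$ somewhere on the arc $\{e^{\mathrm i\omega}:|\omega|\le1/L\}$.

**Lemma 4.1.** *Let $x,y\in\{0,1\}^{\mathbb Z}$ agree at negative indices and differ at $0$, and let $s\sim\pi$. Then*
$$\max_{-R\le t\le R^2}|\mathbb Ex_{t+s}-\mathbb Ey_{t+s}|\ge R^{-1}\exp\big(-O(1+\lambda^{1/3})\big).$$

*Proof.* Call the maximum $\varepsilon$, and put $L=1+\lambda^{1/3}$ and $D(z)=\sum_{t\ge0}(x_t-y_t)z^t$. For $|z|=\rho$,
$$|\mathbb E[z^{-s}]\,D(z)|=\Big|\sum_{t\ge-R}(\mathbb Ex_{t+s}-\mathbb Ey_{t+s})z^t\Big|=O\big(R(\varepsilon+e^{-R})\big).$$
Apply the Borwein–Erdélyi bound to the partial sums of $D(\rho z)$ and pass to the limit. This gives $z=\rho e^{\mathrm i\omega}$ with $|\omega|\le1/L$ and $|D(z)|\ge e^{-CL}$.

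For the unconditioned binomial law, taking the real part of each factor gives
$$|\mathbb Ez^{-s}|=|1-\delta+\delta/z|^{m'}\ge(1-\delta\omega^2/2)^{m'}\ge e^{-\lambda\omega^2}\ge e^{-L}.$$
Conditioning on $s\le R$ changes this expectation by $O(2^{-R})$. Since $L=O(R^{1/3})$, both exponentially small errors are negligible. ∎

The next lemma exploits sequences with an abrupt start, a device also used with third moments in [7]. For binary sequences, a Wronskian lets us stop at second moments.

**Lemma 4.2.** *Let $R$ be sufficiently large, and let $J$ be any random variable in $\{0,\dots,R\}$. For $\xi\in\{0,1\}^{\mathbb Z}$, put $M_\xi(t,t')=\mathbb E[\xi_{t+J}\xi_{t'+J}]$. Suppose that $\xi$ and $\eta$ vanish at all sufficiently negative indices, agree at all negative indices, and differ at $0$. Then, for an absolute constant $C$,*
$$\max_{t,t'\le R^2}|M_\xi(t,t')-M_\eta(t,t')|\ge R^{-C}.$$

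*Proof.* Call the maximum $\varepsilon$, put $E=M_\xi-M_\eta$, and assume that $\xi_0=1$ and $\eta_0=0$. Define
$$A(z)=\sum_t\xi_tz^t,\qquad B(z)=\sum_t\eta_tz^t,\qquad D=A-B.$$
Then $D$ is a power series with $D(0)=1$.

Let $b$ be the first index with $\eta_b=1$, allowing $b=\infty$. Then $b\ne0$, and the first nonzero term of $\xi$ is at $a=\min\{b,0\}$. Note that $E(t,t')=0$ if $\min\{t,t'\}<a-R$.

Put $L=\lceil4R\log R\rceil$, so that $\rho^L=\Theta(R^{-4})$, and put $\kappa=\mathbb E\rho^{-2J}\in[1,e^2]$. Below, $z$ lies on the circle $|z|=\rho$.

*Case 1: $b\le-L$.* Here $a=b$. The sum
$$\Sigma=\sum_{t<-R}\ \sum_{t'\ge-R}E(t,t')\,\bar z^{\,t-a}z^{t'}$$
is $O(R^2(\varepsilon+e^{-R}))$. For $t<-R$ we have $\xi_{t+J}=\eta_{t+J}$, and so
$$\Sigma=D(z)\,\mathbb E\Big[\rho^{-2J}\sum_{j<J-R}\xi_j\bar z^{\,j-a}\Big].$$
The inner sum differs from $\overline{z^{-a}A(z)}$ by $O(R\rho^L)$, and $|D(z)|=O(R)$. Hence
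$$|\Sigma|\ge|z^{-a}A(z)D(z)|-O(R^{-2}).$$
The function $z^{-a}AD$ is holomorphic in the unit disk and equals $1$ at $0$. By the maximum modulus principle, its modulus is at least $1$ somewhere on the circle. Thus $\varepsilon=\Omega(R^{-2})$.

*Case 2: $b>-L$.* Put $U=|A|^2-|B|^2$ and $V=zA'\bar A-zB'\bar B$. Substituting the definition of $E$ gives
$$\sum_{t,t'}E(t,t')z^t\bar z^{t'}=\kappa U,\qquad\sum_{t,t'}t\,E(t,t')z^t\bar z^{t'}=\kappa V-\mathbb E[J\rho^{-2J}]\,U.$$
Only $t,t'\ge-L-R$ contribute, and $\sum_{t\ge-L-R}(1+|t|)\rho^t\le R^{O(1)}$. Therefore
$$|U|+|V|\le R^{O(1)}(\varepsilon+e^{-R}),\qquad |B|+|zB'|\le R^{O(1)}.\tag{5}$$

If $b\ge L$, then $A(\rho)\ge1$ and $B(\rho)=O(R^{-3})$. So $U\ge1/2$ at $z=\rho$, and (5) proves the claim.

If $|b|<L$, consider the Wronskian
$$G=z(A'B-AB')=z(D'B-DB').$$
Its lowest term is $-bz^b$. Hence $z^{-a-b}GA$ is holomorphic in the unit disk and equals the nonzero integer $-b$ at $0$. Somewhere on the circle, therefore,
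$$|GA|\ge\rho^{a+b}\ge\rho^L=\Omega(R^{-4}).$$
On the other hand, expanding the definitions gives $G\bar A=BV-zB'U$. Together with (5), this proves the claim. ∎

### 4.3 Completing the proof

*Proof of Theorem 1.3(b).* We give two procedures for the shift model, each with error probability at most $1/10$.

**First moments.** Estimate $\mathbb Ex_{t+s}=\mathbb Ef(Z_t)$ for $-R\le t\le R^2$, to within a third of the gap in Lemma 4.1. Output the zeroth entry of any sequence that has the known prefix and fits the estimates to that accuracy. By Chebyshev's inequality and a union bound, $R^{O(1)}e^{O(\lambda^{1/3})}/h$ samples suffice.

**Second moments.** Let $I=[-\ell,-R-1]$. For $t\in I$ and $0\le s\le R$, the value $x_{t+s}$ is known. Form a graph on $\{0,\dots,R\}$ by joining $s$ and $s'$ when $x_{t+s}\ne x_{t+s'}$ for at most $R/h$ indices $t\in I$.

For distinct nonadjacent shifts, the laws of $(Z_t)_{t\in I}$ satisfy $1-H^2\le(1-h)^{R/h}\le e^{-R}$. Maximum likelihood thus finds the connected component of $s$, except with probability $Re^{-R}$. We add this amount to the simulation error and treat the component as revealed.

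Choose a component $\mathcal C$ with $\pi(\mathcal C)\ge1/(R+1)$, keep only the samples with $s\in\mathcal C$, and let $s_0=\min\mathcal C$. If $\mathcal C=\{s_0\}$, then $f(Z_{-s_0})$ has mean $x_0$, and averaging suffices. Otherwise let $p\le R$ be the greatest common divisor of the numbers $s-s_0$ for $s\in\mathcal C$.

A spanning tree of $\mathcal C$ has at most $R$ edges. So the values $x_{t+s}$, for $s\in\mathcal C$, are all equal except at $R^2/h$ or fewer indices $t\in I$. By the choice of $\ell$, some interval $I'\subseteq I$ of length at least $R(R+1)$ contains no exception.

On $I'+s_0$, the pattern has period $s-s_0$ for every $s\in\mathcal C\setminus\{s_0\}$. The Fine–Wilf theorem [11] says that a word with periods $p_1,p_2$ and length at least $p_1+p_2$ has period $\gcd(p_1,p_2)$. Hence the pattern has period $p$ on $I'+s_0$. In particular, there are $j_0$ and $\sigma\in\{0,1\}$ such that
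$$pj\in I'+s_0\quad\text{and}\quad x_{pj}=\sigma\qquad\text{for }j_0\le j\le j_0+R.$$

Define $\xi_j=x_{pj}\oplus\sigma$ for $j\ge j_0$, and $\xi_j=0$ for $j<j_0$. The entries of $\xi$ at negative indices are known, and $\xi_0$ determines $x_0$. Write $s=s_0+pJ$, so that $J$ has a known law on $\{0,\dots,R\}$.

For $j_0\le j\le R^2$, apply $f$ to $Z_{pj-s_0}$ if $\sigma=0$, and apply $1-f$ if $\sigma=1$. Given $J$, the resulting variables are independent, with means $\xi_{j+J}$ and second moments at most $2/h$. Their pairwise products are unbiased estimates of $M_\xi(j,j')$ for $j\ne j'$, with second moments at most $4/h^2$. The variables themselves estimate the diagonal entries, because $\xi_j^2=\xi_j$. Entries with $\min\{j,j'\}<j_0$ are zero for every sequence with the known prefix.

There are $O(\ell^2)$ entries to estimate, and $\log\ell=O(R)$. Using medians of means, $R^{O(1)}/h^2$ samples estimate all of them to within a third of the gap in Lemma 4.2. By that lemma, every sequence that has the known prefix and fits the estimates to that accuracy has the correct zeroth entry.

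**Return to traces.** Use the cheaper procedure. It takes at most $R^{O(1)}/h^2$ samples, so its total simulation error is at most
$$R^{O(1)}h^{-3}\big(q^d+2^{-R}\big).$$
We have $h^{-3}=e^{O(d^{1/3})}$ and $d\le R=O(e^{c'd}+d)$. The error therefore tends to zero if $c'$ is small enough in terms of $q$.

Repeat the procedure $O(\log n)=O(d)$ times and take the majority. Given the true prefix, each leg is then recovered with probability at least $1-n^{-2}$. The same traces serve for all legs. By a union bound, every step is correct when given the true prefix, except with probability $1/n$, and on that event the left-to-right algorithm recovers the spider. ∎

## 5 Conclusion

For fixed $q$, a spider costs $T^{1+o(1)}$ traces while it loses $o(\log T)$ legs per trace on average, and at least $T^{2-o(1)}$ once it loses a large constant multiple of $\log^3T$. For two known kinds of legs and $\lambda\le T^{o(1)}$, both the exponent $2$ and the cube root governing the transition are optimal.

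We have not proved a matching upper bound for arbitrary spiders. Lemma 4.2 uses the integrality of a two-valued pattern. With more kinds of legs, one trace law might lie very close to the midpoint of two others, and second moments might then fail. It remains open whether $T^{2+o(1)}$ traces suffice for all spiders when $\lambda\le T^{o(1)}$, and whether the jump can begin before $\lambda$ reaches order $\log^3T$.
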